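\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\AP}{\mathrm{AP}}
\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\Dc}{\mathrm{Dc}}
\newcommand{\ga}{\mathcal{G}}
\newcommand{\BSLp}{\mathrm{BSL}^{+}}
\newcommand{\Ex}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\All}[1]{[\![#1]\!]}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Syn}{\mathrm{Syn}}
\newcommand{\CSP}{\mathrm{CSP}}
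\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathbb{C}}

\title{Two dichotomies for uniform memoryless strategies\\ in Strategy Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Epistemic Strategy Logic of Knight and Maubert, uniformity is a formula and goals may refer to actions. We fix a goal $\varphi$ in the knowledge-free part of this logic. The problem we study is whether an explicitly given finite game structure, with arbitrary observations and a set of initial states, admits uniform memoryless strategies that achieve $\varphi$ from all initial states. We show that it is governed by the \emph{polymorphisms} of $\varphi$, the rules that merge several winning strategy profiles into one, situation by situation.

First, suppose that no until operator of $\varphi$ lies under an existential quantifier, in negation normal form. Then the problem is in P if $\varphi$ has a cyclic polymorphism, and NP-complete otherwise. This covers all LTL and ACTL$^*$ goals and Nash equilibria for LTL objectives. It extends the constraint satisfaction dichotomy, on which it relies, to goals of infinite duration. Second, without this restriction on $\varphi$, the problem is definable in least fixpoint logic if $\varphi$ has a suitable pair of weak near-unanimity polymorphisms. Otherwise it is not definable even in fixpoint logic with counting. Both criteria are decidable.
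\end{abstract}

\section{Introduction}

Alternating-time Temporal Logic (ATL) \cite{AHK} and Strategy Logic (SL) \cite{CHP,MMPV} describe what agents can achieve in a multi-agent system. When the agents observe the system only partially, their strategies have to be \emph{uniform}: they may not depend on what is hidden. With perfect recall this makes model checking undecidable \cite{DT}, unless one imposes a restriction such as hierarchical information \cite{BMMRV}. Verification tools therefore commonly use uniform \emph{memoryless} strategies \cite{CLMM}.

These strategies raise two difficulties of their own. The first is complexity. Model checking ATL becomes NP-hard \cite{Schobbens}, and indeed $\Delta^{\mathrm P}_2$-complete \cite{JD}. Reachability and safety are already NP-complete \cite{RET}, and succinct systems are harder still \cite{HMMT}. The second is that the fixpoint characterisations behind the perfect-information algorithms fail \cite{BJ}, as they do for perfect recall \cite{DMP}. Fixpoints have since served to approximate strategic ability \cite{JKKM}. These results concern either a whole logic or a particular goal. They do not say \emph{which} goals are tractable, nor which have an exact fixpoint characterisation.

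The Epistemic Strategy Logic (ESL) of Knight and Maubert \cite{KM} is a natural setting for these questions. It takes uniformity and the absence of memory out of the semantics, and states them as a conjunct next to the goal. Its knowledge-free part $\BSLp$ has path quantifiers, unbinding and action propositions, so a goal can inspect a strategy anywhere in the game. Knight and Maubert ask whether some fragments of their logic have better complexity. Their decomposition suggests examining each goal by itself, under perfect information, and treating uniformity as a separate system of equality constraints.

In this work we carry out this programme for memoryless strategies. For a fixed $\BSLp$ formula $\varphi$, the input is an explicit finite game structure with arbitrary observations and a set of initial states. The question is whether one uniform memoryless profile achieves $\varphi$ from all of these states. A \emph{polymorphism} of $\varphi$ is a rule by which each agent merges her actions in several profiles, such that merging winning profiles always gives a winning profile. We prove the following.
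\begin{itemize}
\item If $\varphi$ is \emph{essentially universal}, meaning that no until lies under an existential path or strategy quantifier in negation normal form, then the problem is in P when $\varphi$ has a cyclic polymorphism, and NP-complete otherwise (Theorem~\ref{th-main}).
\item For every $\varphi$, the problem is definable in least fixpoint logic exactly when $\varphi$ has a weak near-unanimity pair of polymorphisms (Theorem~\ref{th-lfp}). This needs no complexity assumption, and the negative half also holds with counting.
\end{itemize}
Both criteria are decidable. For goals that are not essentially universal, one case of the complexity classification remains open (Conjecture~\ref{conj}).

We build on the algebraic theory of constraint satisfaction problems (CSPs), in particular on the dichotomy of Bulatov \cite{Bulatov} and Zhuk \cite{Zhuk} and on Kozik's theorem about singleton arc consistency \cite{Kozik}. Classifying a logic sentence by sentence through CSPs goes back to Feder and Vardi \cite{FV}, and has been done for ontology-mediated queries \cite{BCLW}. Sets of automaton states were used as CSP values for regular path queries in \cite{CGLV}. The obstacle in our setting is that a goal constrains an infinite tree, and liveness cannot be refuted on a finite part of it. Guessing ranks would require an unbounded domain, and guessing a run of an automaton need not respect the polymorphisms.

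For the first theorem we use counterexamples with countably many branches, in the spirit of tree-like counterexamples \cite{CJLV}. We summarise them with the thin algebras of Boja\'nczyk, Idziaszek and Skrzypczak \cite{BIS}, and show that a cyclic polymorphism lifts to sets of summaries. The lifting uses the classical observation that identities without repeated variables pass to algebras of subsets \cite{Gautam}. For the second theorem we design a consistency test that needs only finitely many witnesses. They cut the infinite tree into finitely many classes, to which Kozik's theorem applies.

Section~\ref{sec-prelim} presents the problem and the results we use. Section~\ref{sec-pol} introduces polymorphisms of goals and proves the lower bounds. The two dichotomies are established in Sections~\ref{sec-main} and~\ref{sec-lfp}, and Section~\ref{sec-concl} discusses what is left open.

\section{Preliminaries}
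\label{sec-prelim}

We fix finite non-empty sets $\AP$ of propositions, $\Ag$ of agents and $\Act$ of actions. Let $\Sigma=2^{\AP}$, let $\Dc=\Act^{\Ag}$ be the set of decisions, and let $T=\Dc^*$. Elements of $T$ are \emph{nodes}, ordered by the prefix relation. Elements of $\Dc^\omega$ are \emph{branches}, and $\pi_{\le i}$ is the prefix of length $i$ of a branch $\pi$.

\subsection{Game structures}

A \emph{game structure} is a tuple $\ga=(Q,\delta,I,\lambda,(\approx_a)_{a\in\Ag})$. Here $Q$ is a finite set of states, $\delta:Q\times\Dc\to Q$ is the transition function, $I\subseteq Q$ is the set of initial states, and $\lambda:Q\to\Sigma$ is the valuation. The equivalence relation $\approx_a$ on $Q$ is the observation of agent $a$. We extend $\delta$ to $Q\times T$. For any map $g$ defined on $Q$ and any $q\in Q$, the \emph{unfolding} of $g$ from $q$ is the map $g_q(u)=g(\delta(q,u))$ on $T$.

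Game structures are given explicitly. For questions of definability, they are finite relational structures with universe $Q$. We write LFP for first-order logic with least fixpoints, and FPC for fixpoint logic with counting.

\subsection{Strategy Logic and the synthesis problem}

The state and path formulas of $\BSLp$ \cite{KM} are
\begin{align*}
\varphi &::= p \mid p^a_c \mid \neg\varphi \mid \varphi\vee\varphi \mid \Ex{x}\varphi \mid (a,x)\varphi \mid (a,?)\varphi \mid \E\psi,\\
\psi &::= \varphi \mid \neg\psi \mid \psi\vee\psi \mid \X\psi \mid \psi\,\U\,\psi,
\end{align*}
where $p\in\AP$, $a\in\Ag$, $c\in\Act$ and $x$ is a variable. The duals of $\Ex{x}$, $\E$ and $\U$ are $\All{x}$, $\A$ and $\R$. The operators $\F$ and $\G$ abbreviate an until and a release, respectively.

We evaluate formulas on trees $t:T\to\Sigma$. As in \cite{BMMRV}, strategies read the whole history, so a \emph{strategy} is a map $T\to\Act$. An \emph{assignment} $\chi$ gives strategies to finitely many variables and agents. An \emph{outcome} of $\chi$ from $u$ is a branch through $u$ along which, from $u$ on, every agent bound in $\chi$ follows her strategy.

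At $(\chi,u)$, the atom $p$ holds if $p\in t(u)$, and $p^a_c$ holds if $u$ ends with a decision in which $a$ plays $c$. The quantifier $\Ex{x}$ chooses a strategy for $x$, the binding $(a,x)$ gives $\chi(x)$ to $a$, and $(a,?)$ unbinds $a$. The formula $\E\psi$ holds if $\psi$ holds at $(\chi,\pi,|u|)$ for some outcome $\pi$ of $\chi$ from $u$. Path formulas are evaluated as in CTL$^*$, with $\chi$ unchanged.

Let $\varphi$ have free variables $x_1,\dots,x_m$, each $x_i$ being \emph{owned} by an agent $a_i$. Let $V_a$ be the set of maps from the variables owned by $a$ to $\Act$, and let $V=\prod_{a\in\Ag}V_a$. A choice of strategies for $x_1,\dots,x_m$ is then a map $s:T\to V$. We let $L_\varphi$ be the set of pairs $(t,s)$ such that $\varphi$ holds at the root of $t$ with these strategies and no agent bound. The semantics can be written directly in monadic second-order logic, so $L_\varphi$ is a regular tree language. It is convenient to allow all such languages.

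\begin{definition}
Let $V=\prod_{a\in\Ag}V_a$ be a product of finite non-empty sets. A \emph{goal} is a regular set $L$ of pairs $(t,s)$ with $t:T\to\Sigma$ and $s:T\to V$. A \emph{profile} on $\ga$ is a map $\sigma:Q\to V$. It is \emph{uniform} if $q\approx_a r$ implies $\sigma(q)_a=\sigma(r)_a$, and \emph{winning} if $(\lambda_q,\sigma_q)\in L$ for all $q\in I$. The problem $\Syn(L)$ asks whether a given game structure has a uniform winning profile.
\end{definition}

We write $\Syn(\varphi)$ for $\Syn(L_\varphi)$. This is the model-checking problem for the fixed ESL sentence
\[
\Ex{x_1}\cdots\Ex{x_m}\;\mathbf{D}_\emptyset\Big(\bigwedge_{i}(a_i,x_i)\big(\bigvee_{c\in\Act}\mathbf{K}_{a_i}\A\X\,p^{a_i}_c\big)\;\wedge\;(\mathit{init}\to\varphi)\Big).
\]
Here two histories are indistinguishable to $a$ when their last states are $\approx_a$-related. The distributed knowledge $\mathbf{D}_\emptyset$ of the empty group ranges over all histories, and $\mathit{init}$ marks the histories of length zero in $I$. The first conjunct is the uniformity condition of \cite{KM}, imposed at every history. Strategies quantified inside $\varphi$ are unrestricted.

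\subsection{Automata and constraint satisfaction}

We use the following classical results.

\begin{fact}[\cite{Rabin69,Rabin72,EJ}]
\label{f-trees}
The tree languages definable in monadic second-order logic are those accepted by nondeterministic parity automata, and their emptiness is decidable. Each non-empty one contains the unfolding of a finite deterministic transition system. For each fixed one, membership of such an unfolding is expressible on the finite system in the modal $\mu$-calculus. It is therefore definable in LFP and decidable in polynomial time.
\end{fact}

A \emph{template} $\B$ is a finite set $B$ with finitely many relations. An instance of $\CSP(\B)$ consists of variables and constraints $R(y_1,\dots,y_k)$. One asks for values in $B$ that satisfy all constraints. A \emph{polymorphism} of $\B$ is an operation on $B$ that, applied coordinatewise, preserves every relation.

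An operation $f$ of arity $n\ge2$ is \emph{cyclic} if $f(x_1,\dots,x_n)=f(x_2,\dots,x_n,x_1)$. A ternary $g$ and a $4$-ary $h$ form a \emph{weak near-unanimity pair}, or \emph{WNU pair}, if for all $x,y$,
\begin{gather*}
g(y,x,x)=g(x,y,x)=g(x,x,y)\\
=h(y,x,x,x)=h(x,y,x,x)=h(x,x,y,x)=h(x,x,x,y).
\end{gather*}
We do not require idempotence.

A \emph{system} for an instance gives a non-empty set $P(y)\subseteq B$ to each variable. It is \emph{arc consistent} if, for every constraint $R(y_1,\dots,y_k)$ and every $i$, the $i$-th projection of $R\cap\prod_jP(y_j)$ is $P(y_i)$. It is \emph{singleton arc consistent} if, for all $y$ and $b\in P(y)$, there is an arc consistent system $P'\subseteq P$ with $P'(y)=\{b\}$. Inclusion of systems is pointwise.

\begin{fact}
\label{f-csp}
Let $\B$ be a template and $\ell>|B|$ a prime.
\begin{enumerate}
\item[(a)] If $\B$ has a cyclic polymorphism, then it has one of arity $\ell$, and $\CSP(\B)$ is in P. Otherwise $\CSP(\B)$ is NP-complete \cite{BJK,BK12,Bulatov,Zhuk}.
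\item[(b)] If $\B$ has a WNU pair of polymorphisms, then every instance with a singleton arc consistent system has a solution \cite{BK14,KKVW,Kozik}.
\item[(c)] If $\B$ has no such pair, then $\CSP(\B)$ is not definable in FPC \cite{ABD,KKVW}.
\end{enumerate}
\end{fact}

These results are often stated for cores and idempotent operations, and the form above follows. Retracting onto a core changes neither the problem nor the existence of these polymorphisms, and it preserves consistent systems. On a core, the polymorphisms become idempotent after composition with an automorphism.

\section{Polymorphisms of goals}
\label{sec-pol}

From now on $\ell$ is the least prime greater than $|V|$. For each agent $a$, let
\[E_a=\{(v,v')\in V^2\mid v_a=v'_a\}.\]

\subsection{Definition and examples}

\begin{definition}
An operation $f:V^n\to V$ is a \emph{polymorphism} of a goal $L$ if it preserves every $E_a$, and
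\[(t,s_1),\dots,(t,s_n)\in L\quad\text{implies}\quad(t,f(s_1,\dots,s_n))\in L,\]
where $f$ is applied node by node.
\end{definition}

The first condition says that $f$ is a tuple of operations $f_a:V_a^n\to V_a$, so that each agent merges only her own actions. The second mentions neither observations nor memory. It is a monadic second-order sentence about $T$, so by Fact~\ref{f-trees} one can decide whether a given operation is a polymorphism of a given goal.

\begin{example}
\label{ex-csp}
Every finite CSP occurs. Given $\B$, take one agent with $\Act=V=B$, a decision $d$, and a proposition $p_R$ for each relation $R$. The goal says that if $p_R$ holds at the root and $R$ has arity $k$, then $(s(\varepsilon),s(d),\dots,s(d^{k-1}))\in R$. It is expressible with $\X$ as the only temporal operator, and its polymorphisms are those of $\B$. Initial states act as constraints, and observation classes act as variables.
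\end{example}

\begin{example}
\label{ex-sensors}
Let $\Act=\{0,1\}$, and let each agent $a\in\{1,\dots,k\}$ own one variable $x_a$. The formula $[x_a]:=(a,x_a)\A\X\,p^a_1$ reads the current action of $x_a$. We view the agents as sensors whose reports are fused by a Boolean function $\beta$, and we ask that the verdict be eventually correct:
\[\varphi_\beta=\A\F\G\big(\mathit{fault}\leftrightarrow\beta([x_1],\dots,[x_k])\big).\]
Its polymorphisms are the tuples $(f_a)_a$ that preserve $\beta^{-1}(0)$ and $\beta^{-1}(1)$. This condition is clearly sufficient, and constant trees show that it is necessary.
\begin{itemize}
\item If $\beta$ is disjunction, the maximum operations give a WNU pair.
\item If $\beta$ is the sum modulo $2$ and $k\ge3$, then $x+y+z$ is a cyclic polymorphism. In any polymorphism, the $f_a$ are affine with a common linear part whose coefficients add up to $1$. The $4$-ary member of a WNU pair would have four equal coefficients, so there is no such pair.
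\item If $\beta$ is ``at least two out of four'', there is no cyclic polymorphism of arity $\ell=17$. View the argument of $f_a$ as a subset of $\mathbb Z_{17}$. At most one $f_a$ accepts an interval of size at most $8$, since two such intervals can be rotated apart, violating $\beta^{-1}(0)$. So three agents reject all these intervals. Give them intervals of sizes $6,6,5$ that partition $\mathbb Z_{17}$, and give $\mathbb Z_{17}$ to the fourth agent. This violates $\beta^{-1}(1)$.
\end{itemize}
By the results below, the first problem is definable in LFP, the second is in P but not definable in FPC, and the third is NP-complete.
\end{example}

\subsection{Lower bounds}

Because observations are part of the input, uniformity can equate the actions taken in any two states. This lets us assemble CSP instances from game structures.

\begin{proposition}
\label{p-lower}
For every goal $L$ there is a template $\B_L$ with domain $V$ such that:
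\begin{enumerate}
\item every polymorphism of $L$ is one of $\B_L$, and the converse holds in arities $3$, $4$ and $\ell$;
\item $\CSP(\B_L)$ reduces to $\Syn(L)$ by an LFP interpretation, hence in polynomial time.
\end{enumerate}
\end{proposition}

\begin{proof}
For a game structure $\ga$ and a state $q$, let
\[\Sol(\ga,q)=\{\sigma\in V^Q\mid(\lambda_q,\sigma_q)\in L\}.\]
This is a relation of arity $|Q|$ on $V$, and every polymorphism of $L$ preserves it.

Let $f$ be an $n$-ary operation that preserves every $E_a$ but is not a polymorphism of $L$. Consider the tuples $(t,s_1,\dots,s_n)$ such that all $(t,s_i)$ are in $L$ and $(t,f(s_1,\dots,s_n))$ is not. They form a non-empty regular language. By Fact~\ref{f-trees}, one of them is the unfolding, from some state $q$, of a finite structure $\ga$ with profiles $\sigma^1,\dots,\sigma^n$. Thus $f$ does not preserve $\Sol(\ga,q)$. We let $\B_L$ consist of the relations $E_a$ and of one such relation for each of the finitely many such $f$ of arity $3$, $4$ or $\ell$. This proves the first claim.

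Given an instance of $\CSP(\B_L)$, we build a game structure in which every state is attached to a variable. For each variable we create a non-initial state attached to it, with empty valuation and only self-loops. For each constraint $\Sol(\ga,q)\big((y_r)_{r\in Q}\big)$ we add a fresh copy of the states, transitions and valuation of $\ga$. The copy of $q$ is its only initial state, and the copy of $r$ is attached to $y_r$. Two states are $\approx_a$-related if their variables are connected by a possibly empty undirected chain of $E_a$-constraints.

A uniform profile gives the same value to all states attached to one variable. Uniform profiles therefore correspond exactly to assignments that satisfy the $E_a$-constraints. Such a profile is winning exactly when the remaining constraints hold. The construction replaces tuples by fixed finite gadgets and takes transitive closures, so it is an LFP interpretation.
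\end{proof}

\begin{corollary}
\label{c-lower}
Let $L$ be any goal. If $L$ has no cyclic polymorphism, then $\Syn(L)$ is NP-complete. If $L$ has no WNU pair of polymorphisms, then $\Syn(L)$ is not definable in FPC. Both hypotheses are decidable, given a formula or an automaton for $L$.
\end{corollary}

\begin{proof}
The problem is in NP, since a guessed profile can be checked in polynomial time by Fact~\ref{f-trees}. By Proposition~\ref{p-lower} and Fact~\ref{f-csp}(a), $L$ has a cyclic polymorphism exactly when $\B_L$ has one, and in that case $L$ has one of arity $\ell$. Likewise $L$ has a WNU pair exactly when $\B_L$ does. So only finitely many operations need to be tested. The lower bounds follow from Fact~\ref{f-csp}(a) and (c), as FPC is closed under LFP interpretations.
\end{proof}

\section{The complexity dichotomy}
\label{sec-main}

We now prove a matching upper bound for goals whose violations can be observed on a small part of the tree.

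\subsection{Thin counterexamples}

A set $H\subseteq T$ is \emph{thin} if it is prefix-closed and only countably many branches have all their prefixes in $H$. Finite unions of thin sets are thin. A \emph{partial labelling} is a map $T\to V\cup\{*\}$. We write $s|_H$ for the partial labelling equal to $s$ on $H$ and to $*$ elsewhere.

For a goal $L$, let $L^*$ be the set of pairs $(t,s)$, with $s$ partial, such that some way of replacing the occurrences of $*$ by values yields a pair in $L$. This language is regular.

\begin{definition}
A goal $L$ has \emph{thin counterexamples} if, for every $(t,s)\notin L$ with $s:T\to V$, there is a thin set $H$ such that $(t,s|_H)\notin L^*$. A formula is \emph{essentially universal} if, in its negation normal form, no $\U$ is in the scope of an $\E$ or an $\Ex{x}$.
\end{definition}

The formula $(a_1,x_1)\cdots(a_m,x_m)\A\psi$ is essentially universal for every LTL formula $\psi$, and we may replace $\A\psi$ by any ACTL$^*$ formula. Suppose next that the agents are $1,\dots,k$, with LTL objectives $\psi_1,\dots,\psi_k$. Being a Nash equilibrium against unrestricted deviations is expressed by the essentially universal formula
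\[(1,x_1)\cdots(k,x_k)\bigwedge_a\big(\A\psi_a\vee(a,?)\A\neg\psi_a\big).\]

\begin{proposition}
\label{p-thin}
If $\varphi$ is essentially universal, then $L_\varphi$ has thin counterexamples.
\end{proposition}

\begin{proof}
Fix $t$. Say that $H$ \emph{refutes} a formula at $(\chi,u)$ if the formula fails at $(\chi',u)$ whenever $\chi'$ has the same domain as $\chi$ and its strategies agree with those of $\chi$ on $H$. We use the same term for path formulas at $(\chi,\pi,i)$, with $u=\pi_{\le i}$. Truth at $u$ depends only on the actions prescribed at $u$ and below. So we may remove from a refuting set all nodes incomparable with $u$. We show by induction that, whenever a subformula of the negation normal form of $\varphi$ fails, a thin set refutes it.

First consider formulas without $\U$. Give assignments of a fixed domain, and branches, the product topology. These spaces are compact. We claim that the assignments satisfying a state formula at a given node form a closed set, and so do the pairs $(\chi,\pi)$ satisfying a path formula at a given position. This holds for literals. It is preserved by $\wedge$, $\vee$, $\X$, $\R$, binding and unbinding. The quantifier $\All{x}$ is an intersection of closed sets, and $\Ex{x}$ is a projection of a compact set. The same applies to $\A$ and $\E$, because outcomes are obtained continuously from $\chi$ and from a choice of strategies for the unbound agents. Hence failure is an open condition, and a finite set refutes the formula.

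The remaining subformulas do not start with $\E$ or $\Ex{x}$. For $\wedge$ and $\vee$, take the union of refuting sets for the arguments that fail. For $\X$, binding and unbinding, use the set given for the argument. For $\All{x}\varphi'$, fix a strategy for $x$ that falsifies $\varphi'$, and use the set given for $\varphi'$. For $\A\psi$, choose an outcome $\pi$ that falsifies $\psi$, and add the prefixes of $\pi$ to the set given for $\psi$. Then $\pi$ remains an outcome of every assignment that agrees with $\chi$ on this set.

Finally, let $\psi_1\U\psi_2$ or $\psi_1\R\psi_2$ fail at $(\chi,\pi,i)$. For each $j\ge i$, choose a thin set $H_j$ of nodes comparable with $\pi_{\le j}$ that refutes those of $\psi_1,\psi_2$ which fail at position $j$. Both operators are monotone, so $H=\bigcup_jH_j$ refutes the formula. A branch of $H$ whose longest common prefix with $\pi$ has length $n$ lies in the finite union of the $H_j$ with $j\le n$. So $H$ has countably many branches.
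\end{proof}

\subsection{A finite template}

Fix a goal $L$ and a nondeterministic parity automaton for $L^*$. A branch of a run is accepting if the largest priority seen infinitely often on it is even.

In the rest of this section, \emph{trees} are labelled by $\Sigma\times(V\cup\{*\})$. A tree is \emph{blank} if its second component is $*$ everywhere. A \emph{context} is a tree in which the subtree at one non-root node is replaced by a \emph{hole}. We use the following operations:
\begin{itemize}
\item $C\cdot C'$ and $C\cdot\tau$ plug a context $C'$ or a tree $\tau$ into the hole of $C$;
\item $C^\omega$ is the tree $C\cdot C\cdots$;
\item for $\alpha\in\Sigma$, $d\in\Dc$ and $v\in V$, the context $N_{\alpha,d}(v,(\tau_e)_{e\ne d})$ has root label $(\alpha,v)$, its hole at child $d$, and the subtree $\tau_e$ at every other child $e$.
\end{itemize}

The \emph{type} $\tp(\tau)$ of a tree is the set of automaton states from which it is accepted. It is \emph{accepting} if it contains the initial state. The type $\tp(C)$ of a context is a set of triples. It contains $(z,i,z')$ if some run has $z$ at the root and $z'$ at the hole, is accepting on all infinite branches, and has largest priority $i$ on the nodes strictly above the hole.

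Runs can be cut and joined at holes. Hence the type of the result of each operation is determined by the types of its arguments, together with $v$ in the case of $N_{\alpha,d}$. For the same reason,
\begin{equation}
\label{eq-omega}
\text{if } C_1,C_2,\dots \text{ all have the same type, then } \tp(C_1\cdot C_2\cdots)=\tp(C_1^\omega).
\end{equation}
The operations thus act on the finite sets $\mathcal T$ of tree types and $\mathcal C$ of context types. We apply them to sets of types elementwise. In particular, $Y^\omega=\{\kappa^\omega\mid\kappa\in Y\}$.

\begin{definition}
The template $\C_L$ has domain $V\uplus2^{\mathcal T}\uplus2^{\mathcal C}$. With $v$, $X$ and $Y$ ranging over these three \emph{sorts} respectively, its relations are:
\begin{enumerate}
\item[(R1)] $E_a(v,v')$, for each agent $a$;
\item[(R2)] $\theta\in X$, for each type $\theta$ of a blank tree;
\item[(R3)] $N_{\alpha,d}(v,(X_e)_{e\ne d})\subseteq Y$, for each $\alpha$ and $d$;
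\item[(R4)] $Y\cdot Y'\subseteq Y''$, \quad $Y\cdot X\subseteq X'$, \quad and \quad $Y^\omega\subseteq X$;
\item[(R5)] all types in $X$ are accepting.
\end{enumerate}
\end{definition}

The type of a merged tree is not determined by the types of the trees being merged, so a polymorphism of $L$ need not act on types. It does act on \emph{sets} of types, and this is why the relations are inclusions.

\begin{lemma}
\label{l-lift}
If $L$ has a cyclic polymorphism, then so does $\C_L$.
\end{lemma}

\begin{proof}
Let $f$ be a cyclic polymorphism of $L$, of arity $n$. Say that trees, or contexts, have the \emph{same shape} if they have the same $\Sigma$-labels, the same nodes marked $*$, and the same hole if any. For objects $o_1,\dots,o_n$ of the same shape, $f(o_1,\dots,o_n)$ is obtained by applying $f$ at every node that carries a value.

We define $\hat f$ on $\C_L$. On $V$ it is $f$. On sets of tree types, and on sets of context types, we let
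\[
\hat f(Z_1,\dots,Z_n)=\{\tp(f(o_1,\dots,o_n))\mid o_1,\dots,o_n\text{ have the same shape and }\tp(o_i)\in Z_i\text{ for all }i\}.
\]
On arguments of mixed sorts, $\hat f$ takes one fixed value. Rotating the witnesses $o_i$ shows that $\hat f$ is cyclic. Each coordinate of each relation has a single sort, so mixed arguments do not occur below.

Relation (R1) is preserved by assumption. For (R2), let $\tau$ be a blank tree of type $\theta$. Then $f(\tau,\dots,\tau)=\tau$, so $\theta\in X_1\cap\dots\cap X_n$ implies $\theta\in\hat f(X_1,\dots,X_n)$.

For (R4), suppose that $Y_i\cdot X_i\subseteq X'_i$ for all $i$. An element of $\hat f(Y_1,\dots,Y_n)\cdot\hat f(X_1,\dots,X_n)$ is the type of a tree
\[f(C_1,\dots,C_n)\cdot f(\tau_1,\dots,\tau_n)=f(C_1\cdot\tau_1,\dots,C_n\cdot\tau_n).\]
Here the $C_i$ have the same shape, the $\tau_i$ have the same shape, $\tp(C_i)\in Y_i$ and $\tp(\tau_i)\in X_i$. The trees $C_i\cdot\tau_i$ then have the same shape, and $\tp(C_i\cdot\tau_i)\in X'_i$. So the element belongs to $\hat f(X'_1,\dots,X'_n)$. The same argument applies to (R3) and to the other two relations of (R4), because $f$ commutes with each operation. For instance, $f(C_1,\dots,C_n)^\omega=f(C_1^\omega,\dots,C_n^\omega)$.

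For (R5), let $(t,s_1),\dots,(t,s_n)\in L^*$ have the same shape. Extend each $s_i$ to a total labelling $s'_i$ with $(t,s'_i)\in L$. Then $(t,f(s'_1,\dots,s'_n))$ is in $L$ and extends the merged tree, which is therefore in $L^*$.
\end{proof}

\subsection{The reduction}

\begin{proposition}
\label{p-reduce}
If $L$ has thin counterexamples, then $\Syn(L)$ reduces to $\CSP(\C_L)$ in polynomial time.
\end{proposition}

\begin{proof}
Given $\ga$, we use variables $v_q$, $X_q$ and $Y_{q,r}$, for $q,r\in Q$. For all states $q,r,r'$, agents $a$ and decisions $d$, the constraints are:
\begin{enumerate}
\item[(C1)] $E_a(v_q,v_r)$, if $q\approx_a r$;
\item[(C2)] $\tp(\lambda_q,*)\in X_q$, where $(\lambda_q,*)$ is the blank tree over $\lambda_q$;
\item[(C3)] $N_{\lambda(q),d}\big(v_q,(X_{\delta(q,e)})_{e\ne d}\big)\subseteq Y_{q,\delta(q,d)}$;
\item[(C4)] $Y_{q,r}\cdot Y_{r,r'}\subseteq Y_{q,r'}$, \quad $Y_{q,r}\cdot X_r\subseteq X_q$, \quad and \quad $Y_{q,q}^\omega\subseteq X_q$;
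\item[(C5)] all types in $X_q$ are accepting, if $q\in I$.
\end{enumerate}
There are $O(|Q|^3)$ constraints. The types in (C2) are computed in polynomial time by Fact~\ref{f-trees}.

Suppose that $\sigma$ is uniform and winning. Let $v_q=\sigma(q)$. Let $X_q$ be the set of types of the trees $(\lambda_q,\sigma_q|_H)$, for arbitrary $H\subseteq T$. Let $Y_{q,r}$ be the set of types of the contexts obtained from these trees by placing a hole at a node $u\ne\varepsilon$ with $\delta(q,u)=r$. Applied as in (C3) and (C4), the operations turn such objects into such objects, so these constraints hold. Uniformity gives (C1), and $H=\emptyset$ gives (C2). Finally (C5) holds because $\sigma_q$ extends $\sigma_q|_H$.

Conversely, take a solution and let $\sigma(q)=v_q$. This profile is uniform by (C1). Fix $q\in I$ and a thin set $H$. As $L$ has thin counterexamples, it suffices to show that $(\lambda_q,\sigma_q|_H)\in L^*$.

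Let $\tau_u$ be the subtree of $(\lambda_q,\sigma_q|_H)$ at node $u$. Call $u$ \emph{good} if $\tp(\tau_u)\in X_{\delta(q,u)}$, and \emph{bad} otherwise. If $u\notin H$, then $\tau_u$ is blank and $u$ is good by (C2). So bad nodes belong to $H$. If all children of a node of $H$ are good, then the node is good by (C3) and (C4). So every bad node has a bad child.

We claim that every bad node $u_0$ has two incomparable bad descendants. Otherwise there is an infinite sequence $u_0,u_1,\dots$ of bad nodes in which $u_{i+1}$ is a child of $u_i$ and all other children of $u_i$ are good. Let $q_i=\delta(q,u_i)$. For $i<j$, let $C_{i,j}$ be the context obtained from $\tau_{u_i}$ by placing a hole at $u_j$. By (C3) and (C4), $\tp(C_{i,j})\in Y_{q_i,q_j}$.

By Ramsey's theorem there are indices $0<i_1<i_2<\cdots$ such that all $q_{i_k}$ equal one state $r$, and all $C_{i_k,i_{k+1}}$ have one type $\kappa$. By~\eqref{eq-omega} and (C4),
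\[
\tp(\tau_{u_0})=\tp(C_{0,i_1})\cdot\kappa^\omega\in Y_{q_0,r}\cdot Y_{r,r}^\omega\subseteq Y_{q_0,r}\cdot X_r\subseteq X_{q_0}.
\]
So $u_0$ is good, a contradiction. This proves the claim.

If the root were bad, repeated use of the claim would give uncountably many branches in $H$. Hence the root is good, and (C5) yields $(\lambda_q,\sigma_q|_H)\in L^*$.
\end{proof}

We can now state the first dichotomy.

\begin{theorem}
\label{th-main}
Let $L$ be a goal with thin counterexamples, for instance $L_\varphi$ for an essentially universal $\BSLp$ formula $\varphi$. If $L$ has a cyclic polymorphism, then $\Syn(L)$ is in P. Otherwise $\Syn(L)$ is NP-complete. It is decidable whether $L$ has a cyclic polymorphism.
\end{theorem}

\begin{proof}
Proposition~\ref{p-thin} covers essentially universal formulas. If $L$ has a cyclic polymorphism, then $\CSP(\C_L)$ is in P by Lemma~\ref{l-lift} and Fact~\ref{f-csp}(a). So is $\Syn(L)$, by Proposition~\ref{p-reduce}. The rest is Corollary~\ref{c-lower}.
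\end{proof}

Under the \emph{de re} reading of ability discussed in \cite{KM}, one profile must win from all the initial states that the agents cannot tell apart. The dichotomy survives this restriction of the inputs, although we do not claim the same criterion for it.

\begin{corollary}
Let $L$ have thin counterexamples. Restrict $\Syn(L)$ to structures whose initial states are pairwise $\approx_a$-related for every $a$. The resulting problem is in P or NP-complete.
\end{corollary}

\begin{proof}
For $v\in V$, the goal $L_v=\{(t,s)\in L\mid s(\varepsilon)=v\}$ has thin counterexamples. Let $W_v$ be the class of restricted structures that are positive for $L_v$. A restricted structure is positive for $L$ exactly when it lies in some $W_v$. Choose a minimal $V'\subseteq V$ such that the classes $W_v$ with $v\in V'$ have the same union. If $\Syn(L_v)$ is in P for all $v\in V'$, so is the restricted problem.

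Otherwise $\Syn(L_v)$ is NP-complete for some $v\in V'$. By minimality, some $\ga_v\in W_v$ lies in no other $W_{v'}$ with $v'\in V'$. Given any $\ga$, form its disjoint union with $\ga_v$, and for each agent merge all classes that contain an initial state. If $\ga$ is positive for $L_v$, then so is the new structure, since all initial states receive the value $v$. Conversely, if the new structure is positive for $L$, it lies in some $W_{v'}$ with $v'\in V'$. Then so does $\ga_v$. Hence $v'=v$, and $\ga$ is positive for $L_v$. The restricted problem is therefore NP-complete.
\end{proof}

\section{The definability dichotomy}
\label{sec-lfp}

In this section $L$ is an arbitrary goal. A formula defining it may alternate path and strategy quantifiers freely.

\subsection{A consistency test}

Fix a game structure $\ga$. For $P:Q\to2^V$, let $P[q\mapsto v]$ be $P$ with the value at $q$ replaced by $\{v\}$. Say that $P$ is \emph{feasible from $q_0$} if there is a labelling $s:T\to V$ such that
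\[(\lambda_{q_0},s)\in L\qquad\text{and}\qquad s(u)\in P(\delta(q_0,u))\ \text{ for all }u\in T.\]
We call $s$ a \emph{witness}. It need be neither uniform nor memoryless, so feasibility is a perfect-information question.

\begin{definition}
A map $P:Q\to2^V$ with non-empty values is \emph{stable} if, for all $q\in Q$ and $v\in P(q)$:
\begin{enumerate}
\item[(S1)] for all $a$ and all $r\approx_a q$, there is $v'\in P(r)$ with $v'_a=v_a$;
\item[(S2)] $P[q\mapsto v]$ is feasible from every initial state.
\end{enumerate}
A map $P$ with non-empty values is \emph{doubly stable} if, for all $q\in Q$ and $v\in P(q)$, there is a stable map $P'\subseteq P[q\mapsto v]$.
\end{definition}

Condition (S2) asks for one witness that plays $v$ at \emph{all} occurrences of $q$. A separate witness for each occurrence would not suffice for our argument, because a polymorphism merges only finitely many labellings, and goals need not be closed under limits.

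\begin{proposition}
\label{p-stable}
Suppose that $L$ has a WNU pair of polymorphisms. Then $\ga$ has a uniform winning profile if, and only if, it has a doubly stable map.
\end{proposition}

\begin{proof}
If $\sigma$ is uniform and winning, the map $q\mapsto\{\sigma(q)\}$ is doubly stable.

Conversely, let $P$ be doubly stable. For all $q$ and $v\in P(q)$, fix a stable map $P_{q,v}\subseteq P[q\mapsto v]$. For each of these maps, each state $r$, each $w\in P_{q,v}(r)$ and each $q_0\in I$, fix a witness that $P_{q,v}[r\mapsto w]$ is feasible from $q_0$. Let $S_{q_0}$ be the finite set of witnesses chosen for $q_0$.

For a given $q_0$, call nodes $u$ and $u'$ equivalent if $\delta(q_0,u)=\delta(q_0,u')$ and $s(u)=s(u')$ for all $s\in S_{q_0}$. The set $K_{q_0}$ of equivalence classes is finite. For a class $k$, let $\mathrm{st}(k)$ be the state $\delta(q_0,u)$ common to its nodes. Every map $K_{q_0}\to V$ induces a labelling $s$ of $T$. Let $R_{q_0}\subseteq V^{K_{q_0}}$ consist of the maps for which $(\lambda_{q_0},s)\in L$. This is a relation of finite arity, and the polymorphisms of $L$ preserve it. So the template
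\[\B=\big(V;\ {=},\ (E_a)_{a\in\Ag},\ (R_{q_0})_{q_0\in I}\big)\]
has a WNU pair. It depends on $\ga$, but it is used only in this proof and is never computed.

Consider the following instance of $\CSP(\B)$. Its variables are the states and the elements of the disjoint union of the sets $K_{q_0}$. Its constraints are:
\begin{itemize}
\item $E_a(q,r)$, for distinct states $q\approx_a r$;
\item $k=\mathrm{st}(k)$, for every class $k$;
\item $R_{q_0}\big((k)_{k\in K_{q_0}}\big)$, for every $q_0\in I$.
\end{itemize}
Extend $P$ and each $P_{q,v}$ to a system, by giving each class $k$ the set assigned to $\mathrm{st}(k)$.

Each $P_{q,v}$ is arc consistent. For the $E_a$-constraints this is (S1), and for equalities it is immediate. For $R_{q_0}$, take a class $k$ with $r=\mathrm{st}(k)$, and a value $w\in P_{q,v}(r)$. The witness chosen for $P_{q,v}[r\mapsto w]$ is constant on every class. It thus defines a tuple of $R_{q_0}$ whose entries lie in the sets given by $P_{q,v}$ and whose entry at $k$ is $w$.

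It follows that $P$ is singleton arc consistent. Indeed, for the value $v$ of a state $q$, or of a class $k$ with $\mathrm{st}(k)=q$, the required system is $P_{q,v}$. By Fact~\ref{f-csp}(b), the instance has a solution. Its restriction $\sigma$ to $Q$ is uniform. By the equality constraints, the labelling it induces through $K_{q_0}$ is $\sigma_{q_0}$. Hence $(\lambda_{q_0},\sigma_{q_0})\in L$ for all $q_0\in I$.
\end{proof}

\subsection{Fixpoint characterisations}

\begin{theorem}
\label{th-lfp}
For every goal $L$, and in particular for $L_\varphi$ with $\varphi$ any $\BSLp$ formula, the following are equivalent:
\begin{enumerate}
\item $L$ has a WNU pair of polymorphisms;
\item $\Syn(L)$ is definable in LFP;
\item $\Syn(L)$ is definable in FPC.
\end{enumerate}
It is decidable whether they hold, and if they do, $\Syn(L)$ is in P.
\end{theorem}

\begin{proof}
Clearly (2) implies (3), and (2) implies membership in P. Corollary~\ref{c-lower} shows that (3) implies (1) and that (1) is decidable. By Proposition~\ref{p-stable}, it remains to express in LFP that a doubly stable map exists.

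Represent a map $P:Q\to2^V$ by $|V|$ unary predicates. Feasibility from $q_0$ is a fixed regular property of the unfolding of $(\lambda,P)$ from $q_0$. By Fact~\ref{f-trees} it is expressible in LFP, and so are (S1) and (S2).

Both conditions are monotone in $P$. Starting from a given map, repeatedly delete all pairs $(q,v)$ that violate one of them. This never deletes a pair of a stable map included in the given one. So such a stable map exists exactly when all sets are still non-empty at the end. This is an inflationary induction on the set of deleted pairs.

Now start from the map with constant value $V$. Repeatedly delete all pairs $(q,v)$ of the current map $P$ such that $P[q\mapsto v]$ includes no stable map. For the same reason, a doubly stable map exists exactly when all sets are non-empty at the end. We have two nested inflationary inductions. On finite structures, inflationary fixpoint logic has the same expressive power as LFP \cite{GS}.
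\end{proof}

For instance, in the notation of Example~\ref{ex-sensors}, the goal $\A\G\,\E\F[x_1]\wedge\A\F\G(p\to\neg[x_1])$ is not essentially universal. It is preserved by the maximum operations, so its synthesis problem is definable in LFP.

Both theorems extend to any fixed amount of memory. Let $M$ be a finite set with a distinguished initial element. A \emph{uniform $M$-memory strategy} chooses an action and a new element of $M$ from the current element of $M$ and its owner's current observation class.

\begin{corollary}
Fix a $\BSLp$ formula $\varphi$ and a finite set $M$. The synthesis problem for uniform $M$-memory strategies is either definable in LFP or not definable in FPC. If $\varphi$ is essentially universal, the problem is in P or NP-complete. Both dichotomies have decidable criteria.
\end{corollary}

\begin{proof}
Such a strategy is a uniform memoryless choice of tables $M\to\Act\times M$. A labelling $s'$ of $T$ by tuples of tables determines a labelling $s$ by tuples of actions. The value $s(u)$ is computed by a finite automaton from the values of $s'$ on the prefixes of $u$. So $L'=\{(t,s')\mid(t,s)\in L_\varphi\}$ is effectively regular, and the problem is $\Syn(L')$. Thin sets are prefix-closed, so $s'|_H$ determines $s|_H$. Hence $L'$ has thin counterexamples whenever $L_\varphi$ does. Apply Theorems~\ref{th-main} and~\ref{th-lfp} to $L'$.
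\end{proof}

Our results leave the complexity of $\Syn(L)$ undetermined in just one case: $L$ has a cyclic polymorphism, no WNU pair, and does not have thin counterexamples. We have not been able to settle it.

\begin{conjecture}
\label{conj}
$\Syn(L)$ is in P for every goal $L$ with a cyclic polymorphism.
\end{conjecture}

\section{Conclusion}
\label{sec-concl}

Separating uniformity from the goal, as ESL does, lets us read the cost of imperfect information off a perfect-information property of the goal, namely the ways in which its winning profiles can be merged. For memoryless strategies, arbitrary observations and sets of initial states, this property decides fixpoint definability for every $\BSLp$ goal. For essentially universal goals it also gives a dichotomy between P and NP-complete.

Besides Conjecture~\ref{conj}, three variants call for new ideas, because each restricts the construction of Proposition~\ref{p-lower}. With a single initial state, the goals of Example~\ref{ex-csp} become trivial. If every observation is the identity, as for the artificial agent that expresses memorylessness in \cite{KM}, then reachability becomes tractable. Our upper bounds still hold in these two settings, but the lower bounds do not. Finally, if the goal itself contains knowledge operators, then making two states indistinguishable changes the goal as well as the admissible strategies.

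\end{document}
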